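# Subexponential Sample Complexity of Diffusion Models on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models avoid the curse of ambient dimensionality when the data lie on a $d$-dimensional subspace, have sub-Gaussian tails, and have an on-support score that stays $\beta$-Lipschitz along the forward process. Existing guarantees under these assumptions still need $e^{\Omega(d)}$ samples. This paper shows that the sample complexity at a small fixed total variation error is $\exp(d^{1-\Theta(1/\beta)})$. Denoising score matching succeeds with $\exp(\tilde O(d^{1-1/(2\beta+4)}))$ samples, without log-concavity or a bounded isoperimetric constant. Conversely, for small errors no estimator can lower the power of $d$ much below $1-2/(\beta+3)$. The transition to exponential complexity occurs at $\beta\asymp\log d$. The estimator is computed by least squares, recovers the subspace exactly, and attains the rate $\tilde O(n^{-2/(d+4)})$ when $d$ is fixed.

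## 1 Introduction

Diffusion models generate data by reversing a noising process with learned score functions. A common explanation of their success in high dimension is that real data have far fewer degrees of freedom than coordinates.

Chen, Huang, Zhao and Wang (2023) made this explanation quantitative for data $x=Az\in\mathbb R^D$ with a $d$-dimensional latent variable $z$. They assume sub-Gaussian tails and a latent score that is $\beta$-Lipschitz at each noise level. Their Theorem 3 recovers the subspace approximately. It also recovers a slightly smoothed latent law at the total variation rate $n^{-1/(2(d+5))}$, up to logarithms.

Later work improved the exponent, but a rate $n^{-\Theta(1/d)}$ becomes informative only once $n$ is exponential in $d$. Even for a moderate intrinsic dimension this is a severe requirement, which raises two questions:

*Q1. Can a score that is Lipschitz along the forward process be approximated and estimated at a cost subexponential in $d$?*

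*Q2. How many samples are necessary to recover the distribution, and how does this number depend on $\beta$?*

We study both questions under the assumptions of Chen, Huang, Zhao and Wang. Our contributions are the following.

- Polynomials of degree $\tilde O(d^{1-1/(2\beta+4)})$ approximate the score to any fixed integrated $L^2$ error (Theorem 1). Denoising score matching learns such an approximation from $e^{o(d)}$ samples, independently of $D$ (Theorem 2).
- The resulting discretized sampler recovers the unsmoothed latent law in Kullback–Leibler divergence (Theorem 3). The subexponential bound also holds for ReLU encoder-decoder networks (Proposition 1).
- Every estimator needs $\exp(d^{1-O(1/\beta)})$ samples (Theorem 4). Thus $\beta$ enters the power of $d$. Moreover, $e^{o(d)}$ samples suffice when $\beta=o(\log d)$, while $e^{\Omega(d)}$ are necessary when $\beta\ge32\lceil\log d\rceil$ (Corollary 1).

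### 1.1 Related work

For fixed $d$, the theory is well developed. Oko et al. (2023) prove nearly minimax rates for diffusion models, and Wibisono et al. (2024) do so for estimating Lipschitz scores. The total variation rate $\tilde O(n^{-2/(d+4)})$ for sub-Gaussian densities with second-order smoothness appears in Zhang et al. (2024), Fu and Lee (2025), and Gao and Jiao (2026). Wu and Cai (2026) treat unions of subspaces. None of these rates is informative for $n=e^{o(d)}$.

The closest work is Baliga (2026), which lets $d$ grow and also considers data near a subspace. Its main class requires a Lipschitz score at time zero and $\operatorname{Cov}(z\mid z+\sqrt v\,\xi)\preceq KI$ for all noise variances $v$, where $\xi$ is standard Gaussian. The assumption studied here is weaker, since it lets this covariance grow like $(\beta+1)v$. The comparison at small fixed total variation error is as follows.

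| Regularity of the latent law | Logarithm of the sample complexity |
|---|---|
| Lipschitz score at time zero, bounded posterior covariance | $\Theta(\sqrt d\log d)$ (Baliga, Theorem 1) |
| $\beta$-Lipschitz score at all times | $d^{1-\Theta(1/\beta)}$ (this paper) |
| Lipschitz score at time zero only | $\Omega(d)$ (Baliga, Theorem 8) |

To our knowledge, neither a subexponential upper bound nor a lower bound with a power of $d$ above $1/2$ was known for the middle class. He and Zhang (2025) and He et al. (2025) separate the last two classes for a different problem, sampling from queries to the potential.

Several ingredients come from earlier work. The heat-flow calculation for Rayleigh quotients is due to Klartag and Putterman (2023). Baliga (2026), who credits the route to Chandrasekaran et al., uses it for polynomial score regression and gains a power of the degree by averaging over time. We use both of these ideas. That argument follows the flow to infinite time and needs an integrable curvature bound, which our class lacks. We stop at a finite time and apply a moment-matching estimate in the style of Wu and Yang (2020). Our lower bound combines a construction with polynomially thin bottlenecks and the perturbation principle of Holley and Stroock (1987). The sampler analysis is a discrete version of that in Chen, Chewi et al. (2023).

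**Notations:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\Pi_r$ for projection onto the centered ball of radius $r$, and $f_\sharp P$ for a pushforward. The letter $C$ denotes an absolute constant that may change between occurrences. The notation $\tilde O$ hides logarithms and parameters declared fixed.

## 2 Preliminaries

**Forward and backward processes.** The forward process is $\mathrm dX_t=-\frac12X_t\,\mathrm dt+\mathrm dW_t$, started from the data law. Given $X_0$, the law of $X_t$ is $\mathsf N(\alpha(t)X_0,h(t)I_D)$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. Let $S_t$ be the score of $X_t$.

Fix a step size $\eta\le1$, a stopping time $t_0\in[0,1]$ and a horizon $T>1$, with $t_0$ and $T$ multiples of $\eta$. Put $\mathcal T=\{t_0+\eta,t_0+2\eta,\dots,T\}$. Given estimates $\hat S_t$, the sampler is
$$
Y_T\sim\mathsf N(0,I_D),\qquad Y_{t-\eta}=Y_t+\eta\big(\tfrac12Y_t+\hat S_t(Y_t)\big)+\sqrt\eta\,\xi_t\quad(t\in\mathcal T),\tag{1}
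$$
with independent standard Gaussian vectors $\xi_t$. We denote the law of $Y_{t_0}$ given the training data by $\hat P$. The choice $t_0=0$ is allowed.

**Score matching.** For i.i.d. data $x_1,\dots,x_n$, the denoising objective (Vincent, 2011) at time $t$ is
$$
\hat{\mathcal L}_t(S)=\frac1n\sum_{i=1}^n\mathbb E_\xi\Big|S\big(\alpha(t)x_i+\sqrt{h(t)}\,\xi\big)+\frac{\xi}{\sqrt{h(t)}}\Big|^2.\tag{2}
$$
All upper bounds assume $n\ge\max\{d,3\}$.

## 3 Score decomposition

**Assumption 1.** The data are $x=Az$, where the unknown matrix $A\in\mathbb R^{D\times d}$ has orthonormal columns and $z\sim P_z$ has a positive $C^2$ density.

Let $Z_t=A^\top X_t$ have law $P_t^{\sf LD}$, density $p_t$ and score $s_t=\nabla\log p_t$. We write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(p_t)$. For $q:\mathbb R^d\to\mathbb R^d$, define the encoder-decoder field
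$$
\mathsf E_t[q](x)=Aq(A^\top x)-\frac{(I-AA^\top)x}{h(t)}.
$$
Lemma 1 of Chen, Huang, Zhao and Wang (2023) states that $S_t=\mathsf E_t[s_t]$. Hence the ambient $L^2$ error of $\mathsf E_t[q]$ equals $\|q-s_t\|_t$. Polynomial score matching produces this structure without being constrained to it.

**Lemma 1.** *For $k\ge1$, the objective (2) has a unique minimizer $\tilde S_t$ among all polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $k$. It equals $\mathsf E_t[\tilde s_t]$, where $\tilde s_t$ solves the same problem in $\mathbb R^d$ for the data $z_i=A^\top x_i$.*

The proof is in Appendix A. Let the columns of $V$ be an orthonormal basis of the span of the data. Since $P_z$ has a density, $VV^\top=AA^\top$ almost surely. Our estimator truncates the on-support part of $\tilde S_t$:
$$
\hat S_t=\Pi_{r/\sqrt{h(t)}}\big(VV^\top\tilde S_t\big)+(I-VV^\top)\tilde S_t,\qquad r=4\sqrt{d+\log n}.\tag{3}
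$$
Thus $\hat S_t=\mathsf E_t[\hat s_t]$ with $\hat s_t=\Pi_{r/\sqrt{h(t)}}\tilde s_t$.

**Remark.** In the coordinates $V^\top x$, each output of $\tilde S_t$ solves a linear system with $\binom{d+k}{k}$ unknowns, whose entries are explicit Gaussian moments. Training and sampling therefore use a number of arithmetic operations polynomial in $n$, $D$, $\binom{d+k}{k}$ and $T/\eta$.

## 4 Score approximation and estimation

### 4.1 Score approximation

**Assumption 2.** For some $\sigma\ge2$, we have $\mathbb E\exp(|z|^2/\sigma^2)\le e^d$.

**Assumption 3.** For some $\beta\ge1$, the score $s_t$ is $\beta$-Lipschitz for every $t\ge0$.

Chen, Huang, Zhao and Wang assume $p_0(z)\le(2\pi)^{-d/2}C_1e^{-C_2|z|^2/2}$ for $|z|\ge B$. This gives $\mathbb Ee^{C_2|z|^2/4}\le e^{C_2B^2/4}+C_1(2/C_2)^{d/2}$. By Jensen's inequality it implies Assumption 2, with $\sigma=O(1)$ when $B=O(\sqrt d)$, $C_1=e^{O(d)}$ and $C_2=\Theta(1)$. They impose Assumption 3 up to a horizon of order $\log n$. Our upper bounds use it only on $[0,2T]$.

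Throughout, put
$$
\kappa=\beta+1,\qquad\tau=\log\big(50\sigma^2(1+d/k)\big),\qquad\lambda=\kappa k\,e^{-\kappa\tau}.\tag{4}
$$

**Theorem 1.** *Suppose Assumptions 1–3 hold, $k\ge1$ and $T\ge\log(100\sigma^2d)$. Let $\bar s_t$ be the $L^2(p_t)$ projection of $s_t$ onto polynomial maps of degree at most $k$. Then*
$$
\eta\sum_{t\in\mathcal T}\|\bar s_t-s_t\|_t^2\le C\beta^3dT\,(\lambda^{-2}+\eta^2).
$$

The proof is in Appendix B.1.

**Sublinear degree.** For fixed $\beta,\sigma$ and $k\le d$, we have $\lambda\asymp k(k/d)^{\beta+1}$. The error is small once $\lambda\gg\sqrt{dT}$, which happens at $k=\tilde O(d^{1-1/(2\beta+4)})$. Polynomials of this degree have only $e^{o(d)}$ coefficients.

### 4.2 Score estimation theory

Define the effective dimension
$$
M=\min\Big\{\binom{d+k}{k},\ \Big(\frac{C\sigma^2\log n}{t_0}\Big)^{d/2}\Big\},
$$
where the second entry is infinite if $t_0=0$.

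**Theorem 2.** *Under the conditions of Theorem 1, the estimator (3) satisfies*
$$
\eta\sum_{t\in\mathcal T}\mathbb E\|\hat s_t-s_t\|_t^2\le C\beta^3dT(\lambda^{-2}+\eta^2)+C\Big(T+\log\frac1\eta\Big)\frac{Md^3\log^3n}{n}.
$$

The proof is in Appendix B.2. The bound does not involve $D$, and it remains finite at $t_0=0$.

## 5 Distribution estimation

Given $\epsilon\in(0,1)$, choose
$$
T=\Big\lceil\log\frac{100\sigma^2d}{\epsilon^2}\Big\rceil,\qquad\frac1\eta=\Big\lceil\frac{\beta^2\sigma^2dT}{\epsilon^2}\Big\rceil,\qquad k=\big\lceil d\max\{\vartheta,\vartheta^{1/(\beta+2)}\}\big\rceil,\tag{5}
$$
where $\vartheta=(100\sigma^2)^{\beta+1}\sqrt{\beta T}/(\epsilon\sqrt d)$. Write $\ell=\log(2\beta\sigma d/\epsilon)$.

**Theorem 3.** *Under Assumptions 1–3, the sampler (1) with scores (3) and parameters (5) has the following properties.*

**1).** *Almost surely, $VV^\top=AA^\top$.*

**2).** *The latent law is recovered with*
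$$
\mathbb E\,\mathsf{KL}\big(P^{\sf LD}_{t_0}\,\big\|\,A^\top_\sharp\hat P\big)\le C\epsilon^2+\frac{CMd^3\ell\log^3n}{n},\qquad\mathsf{TV}(P^{\sf LD}_{t_0},P_z)\le\beta\sigma d\,t_0.
$$
*In particular, for fixed $\beta,\sigma,\epsilon$ and $t_0=0$, a sample of size*
$$
n=\exp\Big(O\big(d^{\,1-\frac1{2\beta+4}}\log^2d\big)\Big)
$$
*gives $\mathbb E\,\mathsf{KL}(P_z\|A^\top_\sharp\hat P)\le C\epsilon^2$.*

**3).** *Under $\hat P$, the orthogonal component is independent of the on-support component. It is a centered Gaussian with covariance at most $2(t_0+\eta)I$.*

For the converse, let $n^*(d,\beta,\sigma,\epsilon)$ be the least $n\ge1$ for which some estimator has expected total variation error at most $\epsilon$ for every admissible $P_z$. The estimator may know $A$ and use unlimited computation.

**Theorem 4.** *Let $\beta\ge1$, $\sigma\ge2$ and $0<\epsilon\le1/50$.*

**1).** *With $\kappa_0=(1-20\epsilon)(\beta+1)$,*
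$$
\log_2n^*\ge\tfrac12(d/\kappa_0)^{1-\frac2{\kappa_0+2}}-3.
$$

**2).** *If $d\ge80$ and $\beta\ge32\lceil\log d\rceil$, then $\log_2n^*\ge d/32-2$.*

**Corollary 1.** *Fix $\sigma\ge2$ and $0<\epsilon\le1/50$. For every fixed $\beta\ge1$,*
$$
1-\frac2{\kappa_0+2}\le\liminf_{d\to\infty}\frac{\log\log n^*}{\log d}\le\limsup_{d\to\infty}\frac{\log\log n^*}{\log d}\le1-\frac1{2\beta+4}.
$$
*If $\beta=o(\log d)$, then $n^*=e^{o(d)}$. If $\beta\ge32\lceil\log d\rceil$, then $n^*=e^{\Omega(d)}$.*

The proofs are in Appendix C. We comment on four consequences.

**Failure of the square-root law.** As $\epsilon\to0$, the lower exponent tends to $1-2/(\beta+3)$, which exceeds $1/2$ for every $\beta>1$. The $d^{\Theta(\sqrt d)}$ complexity of Baliga (2026) therefore does not extend to Assumption 3.

**Fixed intrinsic dimension.** Fix $d,\beta,\sigma$, and take $\epsilon=n^{-2/(d+4)}$ and $t_0=\eta\lceil\epsilon/\eta\rceil$. The second entry of $M$ and Pinsker's inequality give
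$$
\mathbb E\,\mathsf{TV}(P_z,A^\top_\sharp\hat P)=\tilde O(n^{-2/(d+4)}).
$$
So the same estimator also attains the known fixed-dimensional rate.

**High probability.** The usual majority rule amplifies these bounds. Train on $O(\log n)$ disjoint batches, each with expected total variation error at most $\delta$. Return a latent law within $8\delta$ of more than half of the outputs. By the Markov and Hoeffding inequalities, its error is at most $12\delta$ with probability $1-1/n$.

**ReLU networks.** Polynomials make training explicit, but they are not needed for the subexponential sample bound.

**Proposition 1.** *Take $t_0=0$ and the parameters (5). There is a fully connected ReLU architecture with at most $M'=\big(\binom{d+k}{k}d\sigma\eta^{-1}\log n\big)^C$ parameters for which the following holds. Let $\tilde S_t$ minimize (2) to within $1/n$ over the fields $x\mapsto Vq(V^\top x)-(I-VV^\top)x/h(t)$ with $q$ in this architecture, and truncate as in (3). Then Theorem 3 holds with $M$ replaced by $(M')^3$.*

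## 6 Proof sketch of main results

### 6.1 Theorem 1

Let $g$ be orthogonal to polynomials of degree $k$, and let $v(u)$ be the squared norm of its conditional expectation after additional noising time $u$. Assumption 3 implies that the decay rate $-v'/v$ grows no faster than $e^{\kappa u}$. At time $\tau\approx\log(d/k)$, moment matching shows that $v$ has already dropped by a factor $e^{-k}$.

Together these facts force $v(u)\le e^{-\lambda u}v(0)$ from the start. The score changes slowly under the same evolution, so it has little correlation with $g$.

### 6.2 Theorems 2 and 3

Lemma 1 reduces training to regression in $\mathbb R^d$. We bound its stochastic error once by counting coefficients and once by a kernel variance calculation. The chain rule for relative entropy then transfers the score error to the sampler.

### 6.3 Theorem 4

Consider the density proportional to $|x|^{\kappa_0-1}$ on $[-R,R]$. Its posterior variance is at most $\kappa_0$ times the noise variance, whatever the value of $R$. Yet unit noise changes the sign of $x$ with probability only about $R^{-\kappa_0}$.

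A product of $m\approx R^{\kappa_0}$ copies therefore has $2^m$ orthants that survive unit noise. Their weights can be perturbed independently at little cost in $\beta$. The tail assumption permits $mR^2=d$, which gives $m\approx d^{\kappa_0/(\kappa_0+2)}$.

## 7 Conclusion and discussion

Lipschitz continuity of the score along the forward process makes learning subexponential in the intrinsic dimension. The saving in the power of $d$ is of order $1/\beta$, and denoising score matching achieves a saving of this order.

**The exact exponent.** For large $\beta$ and small $\epsilon$, our bounds place the saving between roughly $1/(2\beta)$ and $2/\beta$. We do not determine the constant.

**Nonlinear supports.** Lemma 1 uses the linearity of the support. Whether a subexponential bound holds on curved manifolds is left open.

## A Omitted proofs in Section 3

**Proof of Lemma 1.** The objective is a positive definite quadratic in the coefficients, because a nonzero polynomial has positive Gaussian $L^2$ norm. So the minimizer exists and is unique.

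Given a polynomial map $S$ of degree at most $k$, put
$$
q(y)=\mathbb E_\xi\,A^\top S\big(Ay+\sqrt{h(t)}(I-AA^\top)\xi\big).
$$
Both $q$ and $\mathsf E_t[q]$ have degree at most $k$. In (2), the orthogonal residual of $\mathsf E_t[q]$ is zero. Its on-support residual is the conditional expectation of that of $S$ given $A^\top\xi$. Jensen's inequality gives $\hat{\mathcal L}_t(\mathsf E_t[q])\le\hat{\mathcal L}_t(S)$.

The minimizer therefore has the form $\mathsf E_t[q]$. On such fields, (2) equals the latent objective. ∎

## B Omitted proofs in Section 4

### B.1 Proof of Theorem 1

Fix $t>0$ and continuous functions $f,g:\mathbb R^d\to\mathbb R$ of polynomial growth. Define
$$
G_u(y)=\mathbb E[g(Z_t)\mid Z_{t+u}=y],\qquad v(u)=\|G_u\|_{t+u}^2,\qquad w(u)=\|\nabla G_u\|_{t+u}^2,
$$
and define $F_u$ from $f$ in the same way. Let $L_t=\Delta+s_t\cdot\nabla$, so that $\langle L_tF,G\rangle_t=-\langle\nabla F,\nabla G\rangle_t$.

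**Lemma 2.** *The function $u\mapsto\langle F_u,G_u\rangle_{t+u}$ is continuous at zero. For $u>0$,*
$$
\frac{\mathrm d}{\mathrm du}\langle F_u,G_u\rangle_{t+u}=\langle L_{t+u}F_u,G_u\rangle_{t+u},\qquad w'\le-\|L_{t+u}G_u\|_{t+u}^2+\kappa w.\tag{6}
$$
*In particular, $v'=-w$.*

*Proof.* We first justify the calculus. With $Q=|y-\alpha(u)Z_t|^2/(2h(u))$, Bayes' formula and Jensen's inequality give
$$
\mathbb E[e^Q\mid Z_{t+u}=y]=1/\mathbb Ee^{-Q}\le e^{\mathbb EQ}.
$$
By Lemma 5, all posterior moments grow at most polynomially in $y$, locally uniformly in $u>0$. The same holds for $F_u$, $G_u$, $s_{t+u}$ and their derivatives, which are polynomial expressions in posterior expectations of polynomially bounded functions. Since $p_{t+u}$ has all moments, we may differentiate under integrals and integrate by parts.

Continuity at zero follows from
$$
\mathbb E|g(Z_t)-G_u(Z_{t+u})|^2\le\mathbb E|g(Z_t)-g(Z_{t+u})|^2\to0
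$$
and the same bound for $f$.

Now drop time subscripts. Both $p$ and $Gp$ solve the Fokker–Planck equation $\partial_u\rho=\frac12\Delta\rho+\frac12\operatorname{div}(y\rho)$. Put $b=-\frac12(y+s)$ and $\mathcal D=\partial_u+b\cdot\nabla$. Then
$$
\partial_up+\operatorname{div}(pb)=0,\qquad\mathcal DG=\tfrac12LG,\qquad\mathcal D\nabla G=\tfrac12\nabla LG+\tfrac12(I+\nabla s)\nabla G.
$$
The first equation gives $\frac{\mathrm d}{\mathrm du}\int\Phi\,p=\int(\mathcal D\Phi)\,p$. Taking $\Phi=FG$ and using the symmetry of $L$ proves the identity in (6). Taking $\Phi=|\nabla G|^2$ gives
$$
w'=-\|LG\|^2+\int\nabla G^\top(I+\nabla s)\nabla G\;p.
$$
The inequality follows from $I+\nabla s\preceq\kappa I$. ∎

**Lemma 3.** *If $g$ is orthogonal in $L^2(p_t)$ to all polynomials of degree at most $k$, then*
$$
v(\tau)\le e^{-k}v(0),\qquad v(u)\le e^{-\lambda u}v(0)\quad(0\le u\le\tau).
$$

*Proof.* Normalize $v(0)=1$.

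• **The bound at time $\tau$.** Let $Z,Z'$ be independent with density $p_t$, and let a bar denote subtraction of $\mathbb EZ$. Put
$$
\theta=\frac{\alpha(\tau)^2}{h(\tau)}=\frac1{e^\tau-1}\le\frac1{49\sigma^2(1+d/k)}.
$$
Let $\varphi$ be the density of $\mathsf N(\alpha(\tau)\mathbb EZ,h(\tau)I)$. The transition density from $z$, divided by $\varphi$, is
$$
K_z(y)=\exp\Big(\frac{\alpha(\tau)}{h(\tau)}\,\bar z\cdot(y-\alpha(\tau)\mathbb EZ)-\frac\theta2|\bar z|^2\Big).
$$
A Gaussian integral gives $\int K_zK_{z'}\varphi=e^{\theta\bar z\cdot\bar z'}$. Jensen's inequality and Lemma 5 give $\mathbb EK_Z(y)\ge e^{-\theta\sigma^2d/2}\ge e^{-k/98}$. Hence
$$
v(\tau)=\int\frac{(\mathbb E[g(Z)K_Z])^2}{\mathbb EK_Z}\,\varphi\le e^{k/98}\sum_{j\ge0}\frac{\theta^j}{j!}\,\mathbb E\big[g(Z)g(Z')(\bar Z\cdot\bar Z')^j\big].
$$
The terms with $j\le k$ vanish by orthogonality. For $j>k$, Cauchy–Schwarz and Lemma 5 bound the $j$th term, even with absolute values inside the expectation, by
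$$
\frac{\theta^j}{j!}\,\mathbb E|\bar Z|^{2j}\le\big(5e\theta\sigma^2(1+d/j)\big)^j\le0.28^j.
$$
This also justifies the interchanges. Summing gives $v(\tau)\le e^{k/98}\,0.28^k\le e^{-k}$.

• **Earlier times.** Gaussian convolution is injective, so $v>0$. Cauchy–Schwarz gives $w^2=\langle G,LG\rangle^2\le v\|LG\|^2$. By (6),
$$
(w/v)'=w'/v+w^2/v^2\le\kappa\,w/v.
$$
Thus $e^{-\kappa u}w(u)/v(u)$ is nonincreasing. Its average against the weight $e^{\kappa u'}\mathrm du'$ is therefore at least as large on $[0,u]$ as on $[0,\tau]$. Since $w/v=-(\log v)'$, this means
$$
-\log v(u)\ge\frac{e^{\kappa u}-1}{e^{\kappa\tau}-1}\big(-\log v(\tau)\big)\ge\kappa u\,e^{-\kappa\tau}k=\lambda u.\qquad∎
$$

**Proof of Theorem 1.** We apply both lemmas coordinatewise, with $f=s_t$ and $g=s_t-\bar s_t$. Integration by parts in the transition kernel gives $F_u=e^{-u/2}s_{t+u}$.

Put $J(u)=\|L_us_u\|_u^2$ and $W(u)=\|\nabla s_u\|_u^2\le\beta^2d$. The inequality in (6), applied to $F_u$, reads $J\le-W'+(\kappa+1)W$. Since $\tau\le T$,
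$$
\int_\eta^{T+\tau}J(u)\,\mathrm du\le\beta^2d\,\big(1+2(\beta+2)T\big)\le7\beta^3dT.\tag{7}
$$

Integrating the identity in (6) gives
$$
\|g\|_t^2=\langle s_t,g\rangle_t=\langle F_\tau,G_\tau\rangle_{t+\tau}-\int_0^\tau\langle L_{t+u}F_u,G_u\rangle_{t+u}\,\mathrm du.
$$
By Lemmas 3 and 5,
$$
\|g\|_t\le\sqrt{\beta d}\,e^{-k/2}+\int_0^\tau\sqrt{J(t+u)}\,e^{-\lambda u/2}\,\mathrm du.
$$
Cauchy–Schwarz then yields
$$
\|s_t-\bar s_t\|_t^2\le2\beta d\,e^{-k}+\frac4\lambda\int_0^\tau J(t+u)e^{-\lambda u/2}\,\mathrm du.
$$

For each $u$, we have $\eta\sum_{t\in\mathcal T,\,t\le u}e^{-\lambda(u-t)/2}\le\eta+2/\lambda$. Summing over $t$ and using (7),
$$
\eta\sum_{t\in\mathcal T}\|s_t-\bar s_t\|_t^2\le2\beta dTe^{-k}+\frac{28\beta^3dT}{\lambda}\Big(\eta+\frac2\lambda\Big).
$$
Finally, $\lambda\le k$ gives $e^{-k}\le\lambda^{-2}$, and $2\eta/\lambda\le\eta^2+\lambda^{-2}$. ∎

### B.2 Proof of Theorem 2

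Fix $t\in\mathcal T$ and omit it from $\alpha,h,p$ and the norm. Write $Z_t=\alpha z+\sqrt h\,\zeta$ with $\zeta$ standard Gaussian, and set
$$
m=-\sqrt h\,s_t=\mathbb E[\zeta\mid Z_t=\cdot\,],\qquad f=-\sqrt h\,\tilde s_t,\qquad f^*=-\sqrt h\,\bar s_t.
$$
By Lemma 1, $f$ minimizes $\hat R(F)=\frac1n\sum_i\mathbb E_\zeta|F(\alpha z_i+\sqrt h\,\zeta)-\zeta|^2$ over polynomial maps of degree at most $k$.

• **Truncation.** Let $[\cdot]$ clip each coordinate to $[-B,B]$, where $B=3r$. Since $x\le3e^{x/8}$ for $x\ge0$,
$$
\mathbb E|\zeta|^2\mathbf 1\{|\zeta|>r\}\le3e^{-r^2/8}\,2^{d/2}\le n^{-2}.
$$
So $[\zeta]$ and $\Pi_r\zeta$ are within $1/n$ of $\zeta$ in $L^2$. Their regression functions on $Z_t$, denoted $m_B$ and $m_r$, are within $1/n$ of $m$.

Pointwise, $|\Pi_rf-m_r|\le|[f]-m_r|$. Indeed, if no coordinate is clipped, this is the contraction property of $\Pi_r$. Otherwise the right side is at least $2r$ and the left side is at most $2r$. Hence
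$$
\sqrt h\,\|\hat s_t-s_t\|=\|\Pi_rf-m\|\le\|[f]-m_B\|+3/n.\tag{8}
$$

• **Oracle inequality.** Let $\hat R_B$ be $\hat R$ with response $[\zeta]$ in place of $\zeta$. Define
$$
\Gamma=\sup_F\Big\{\|F-m_B\|^2-2\big(\hat R_B(F)-\hat R_B(m_B)\big)\Big\},
$$
where $F$ ranges over clipped polynomial maps of degree at most $k$.

Clipping is a contraction, so $\hat R_B([f])\le\hat R(f)\le\hat R(f^*)$. The residuals $\zeta-m(Z_t)$ and $[\zeta]-m_B(Z_t)$ have $L^2$ norms at most $\sqrt d$ and differ by at most $1/n$ in $L^2$. Therefore $\mathbb E[\hat R(f^*)-\hat R_B(m_B)]\le\|f^*-m\|^2+2\sqrt d/n$, and
$$
\mathbb E\|[f]-m_B\|^2\le\mathbb E\Gamma+2\|f^*-m\|^2+4\sqrt d/n.\tag{9}
$$

• **First bound on $\Gamma$.** By Jensen's inequality, replacing each expectation $\mathbb E_\zeta$ with one independent draw can only increase $\mathbb E\Gamma$. Lemma 6, applied to each coordinate, gives
$$
\mathbb E\Gamma\le CdB^4\binom{d+k}{k}\frac{\log(nB)}n\le C\binom{d+k}{k}\frac{d^3\log^3n}n.
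$$

• **Second bound on $\Gamma$, for $t_0>0$.** Work with one output coordinate. Let $\phi_i$ be the density of $\mathsf N(\alpha z_i,hI)$, and put
$$
\hat p=\frac1n\sum_i\phi_i,\qquad\hat N(y)=\frac1n\sum_i\Big(\Big[\frac{y-\alpha z_i}{\sqrt h}\Big]-m_B(y)\Big)\phi_i(y),\qquad\Xi=4B|\hat p-p|+4|\hat N|.
$$
With $U=F-m_B$, so that $|U|\le2B$, the quantity inside the supremum equals
$$
\int\big(U^2p-2U^2\hat p+4U\hat N\big)\le\int\big(-U^2p+|U|\Xi\big)\le\int\min\Big\{\frac{\Xi^2}{4p},\,2B\Xi\Big\}.
$$
Both $\hat p-p$ and $\hat N$ are averages of i.i.d. centered terms, and $\phi_i\le(2\pi h)^{-d/2}$. Thus $\mathbb E\Xi^2\le CB^2(2\pi h)^{-d/2}p/n$ and $\mathbb E\Xi\le CBp$. Summing over coordinates,
$$
\mathbb E\Gamma\le CdB^2\int\min\big\{p,\ (2\pi h)^{-d/2}/n\big\}.
$$

By Lemma 5 and Markov's inequality, the ball around $\mathbb EZ_t$ with squared radius $\rho^2=5e\sigma^2(d+\lceil\log n\rceil)$ has mass at least $1-1/n$. Its volume is at most $(2\pi e\rho^2/d)^{d/2}$. Since $h\ge t_0/2$, the last integral is at most $(C\sigma^2\log n/t_0)^{d/2}/n$.

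• **Summing over time.** The two bounds give $\mathbb E\Gamma\le CMd^3\log^3n/n$. By (8) and (9),
$$
\mathbb E\|\hat s_t-s_t\|_t^2\le4\|\bar s_t-s_t\|_t^2+\frac{CMd^3\log^3n}{n\,h(t)}.
$$
The inequality $1/h(t)\le1+1/t$ gives $\eta\sum_{t\in\mathcal T}1/h(t)\le2T+\log(1/\eta)$. Theorem 1 completes the proof. ∎

## C Omitted proofs in Section 5

### C.1 Proof of Theorem 3

Item 1 was shown in Section 3. Since $\hat S_t=\mathsf E_t[\hat s_t]$, the on-support and orthogonal parts of (1) evolve independently given the data.

• **One latent step.** Let $\pi$ be the density of $Z_{t-\eta}$ given $Z_t=y$. The sampler uses $\mathsf N(\mu,\eta I)$ in its place, with $\mu=y+\eta(y/2+\hat s_t(y))$. The Gaussian logarithmic Sobolev inequality gives $\mathsf{KL}(\pi\|\mathsf N(\mu,\eta I))\le\frac\eta2\mathbb E_\pi|H|^2$, where
$$
H(x)=\nabla\log\pi(x)+\frac{x-\mu}\eta=s_{t-\eta}(x)+\frac{\alpha(\eta)(y-\alpha(\eta)x)}{h(\eta)}+\frac{x-\mu}\eta.
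$$

We bound the mean and variance of $H$ separately. Tweedie's formula gives $\mathbb E_\pi x=e^{\eta/2}y+2\sinh(\eta/2)s_t(y)$. Since $\mathbb E_\pi\nabla\log\pi=0$,
$$
|\mathbb E_\pi H|=\frac{|\mathbb E_\pi x-\mu|}\eta\le|s_t(y)-\hat s_t(y)|+\eta\big(|y|+|s_t(y)|\big).
$$
The map $H$ is $(\beta+\frac12)$-Lipschitz, because $0\le\frac1\eta-\frac1{e^\eta-1}\le\frac12$. Its total variance is therefore at most $(\beta+\frac12)^2\operatorname{tr}\operatorname{Cov}_\pi(x)$. Averaging over $y\sim p_t$,
$$
\mathbb E\operatorname{tr}\operatorname{Cov}_\pi(x)\le\mathbb E|Z_{t-\eta}-e^{\eta/2}Z_t|^2=d(e^\eta-1)\le2d\eta.
$$
By Lemma 5, the step contributes at most $\eta\|\hat s_t-s_t\|_t^2+C\beta^2\sigma^2d\eta^2$.

• **The latent chain.** Convexity of relative entropy and the Gaussian formula give $\mathsf{KL}(P_T^{\sf LD}\|\mathsf N(0,I))\le\sigma^2de^{-T}$. The chain rule and data processing yield
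$$
\mathsf{KL}(P^{\sf LD}_{t_0}\|A^\top_\sharp\hat P)\le\sigma^2de^{-T}+C\beta^2\sigma^2dT\eta+\eta\sum_{t\in\mathcal T}\|\hat s_t-s_t\|_t^2.
$$
Under (5), the first two terms and $\beta^3dT\eta^2$ are at most $C\epsilon^2$. With $x=k/d$, definition (4) gives
$$
\lambda\ge\frac{\kappa d\min\{x,x^{\kappa+1}\}}{(100\sigma^2)^\kappa}\ge\frac{\kappa d\,\vartheta}{(100\sigma^2)^\kappa}=\frac{\kappa\sqrt{\beta dT}}\epsilon.
$$
Hence $\beta^3dT\lambda^{-2}\le\epsilon^2$. Also $T+\log(1/\eta)\le C\ell$. Theorem 2 now proves the relative entropy bound.

Since $\log^3n\le C\sqrt n$, this bound is at most $C\epsilon^2$ for $t_0=0$ and $n=\lceil(Md^3\ell/\epsilon^2)^2\rceil$. This sample size satisfies
$$
\log n\le2k\log\big(e(1+d/k)\big)+C\ell.\tag{10}
$$
For fixed $\beta,\sigma,\epsilon$, we have $k=O\big(d\,(\log d/d)^{1/(2\beta+4)}\big)$, which gives the stated sample size.

• **Early stopping.** The Fokker–Planck equation reads
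$$
\partial_tp_t=\tfrac12p_t\big(d+\operatorname{div}s_t+y\cdot s_t+|s_t|^2\big).
$$
Lemma 5 gives $\int|\partial_tp_t|\le2\beta\sigma d$. Integrating over $(0,t_0)$ proves the total variation bound.

• **Orthogonal process.** Each orthogonal coordinate at time $j\eta$ is a centered Gaussian. Its variance $\nu_j$ obeys $\nu_{j-1}=\rho_j^2\nu_j+\eta$, where $\rho_j=1-\frac\eta2\coth(j\eta/2)$. Monotonicity of $\coth$ and the bounds $1/x\le\coth x\le1/x+x/3$ give $-\frac1{12}\le\rho_j\le1-\frac1j$.

We show $\nu_j\le2(j+1)\eta$ by backward induction. It holds at $j=T/\eta$. For $j\ge2$, the step follows from $(1-1/j)^2(j+1)\le j-1$. For $j=1$, it follows from $4\eta/144+\eta\le2\eta$. ∎

### C.2 Proof of Theorem 4

Below, $\xi\sim\mathsf N(0,I_d)$ is independent of $X$.

**Lemma 4.** *Let $X\sim\mu$ satisfy $|X|^2\le d$ and $\alpha^2\operatorname{Cov}(X\mid\alpha X+\xi=y)\preceq\gamma I$ for all $\alpha\in(0,1]$ and all $y$. Let $\mathcal C_1,\dots,\mathcal C_K$ partition $\mathbb R^d$, with $K$ even and*
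$$
\mu(\mathcal C_i)=1/K,\qquad\mathbb P(X+\xi\in\mathcal C_i\mid X\in\mathcal C_i)\ge3/4.
$$
*If $a\in(0,1)$, $\gamma\frac{1+a}{1-a}\le\beta+1$ and $\epsilon<a/8$, then $n^*>K/4$.*

*Proof.* Pair the cells, and let $\omega\in\{\pm1\}^K$ have opposite signs within each pair. Let $\mu_\omega$ have density $1+a\omega_i$ relative to $\mu$ on $\mathcal C_i$. Define
$$
P_\omega=\mu_\omega*\mathsf N(0,I)=\frac1K\sum_i(1+a\omega_i)Q_i,\qquad Q_i=\mu(\cdot\mid\mathcal C_i)*\mathsf N(0,I).
$$

• **Admissibility.** Each $P_\omega$ has a smooth positive density. Assumption 2 holds because $\mathbb Ee^{|x+\xi|^2/4}=2^{d/2}e^{|x|^2/2}\le e^d$ for $|x|^2\le d$. The pointwise tail condition quoted in Section 4.1 also holds, with $B=2\sqrt d$, $C_1=1$ and $C_2=1/4$.

At time $t$, the latent variable has the law of $\alpha X+\xi$ with $X\sim\mu_\omega$ and $\alpha=\alpha(t)$. Hence
$$
\nabla s_t(y)=-I+\alpha^2\operatorname{Cov}_\omega(X\mid\alpha X+\xi=y).
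$$
The posterior under $\mu_\omega$ has density at most $\frac{1+a}{1-a}$ relative to the posterior under $\mu$. A variance is a minimum of mean squared deviations, so every directional variance grows by at most this factor. Thus $-I\preceq\nabla s_t\preceq\beta I$, which gives Assumption 3.

• **Risk.** Draw $\omega$ uniformly, and reveal the mixture label of each observation to the estimator. If $n\le K/4$, the set $\mathcal U$ of cells in unobserved pairs has size at least $K/2$. Let $\omega'$ reverse the signs on $\mathcal U$. Given the labelled sample, $\omega$ and $\omega'$ have the same law.

The function $\psi=\sum_{i\in\mathcal U}\omega_i\mathbf 1_{\mathcal C_i}$ satisfies $|\psi|\le1$ and $\omega_i\int\psi\,\mathrm dQ_i\ge\frac12$ for $i\in\mathcal U$. Therefore
$$
\mathsf{TV}(P_\omega,P_{\omega'})\ge\frac aK\sum_{i\in\mathcal U}\omega_i\int\psi\,\mathrm dQ_i\ge\frac a4.
$$
By the triangle inequality, every estimator has Bayes risk at least $a/8$. ∎

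**Proof of item 1.** Take $a=10\epsilon$ and $\gamma=\kappa_0$. Then $\kappa_0>1$ and $\kappa_0\frac{1+a}{1-a}\le\beta+1$. Put
$$
m=\big\lfloor\tfrac12(d/\kappa_0)^{\kappa_0/(\kappa_0+2)}\big\rfloor\le d.
$$
The claim is trivial if $m=0$. Otherwise set $R=\sqrt{d/m}$. Let the first $m$ coordinates of $X$ be independent with density proportional to $|x|^{\kappa_0-1}$ on $[-R,R]$, and let the rest be zero.

The posterior given $\alpha X+\xi=y$ is a product. Its nondegenerate factors are
$$
\pi(x)\propto|x|^{\kappa_0-1}e^{-\alpha^2x^2/2+\alpha y_jx},\qquad|x|\le R.
$$
Since $\kappa_0>1$, this density is absolutely continuous on $[-R,R]$, and $1/x$ is $\pi$-integrable. Pairing $x$ with $-x$ shows that $\bar x=\mathbb E_\pi x$ and $\mathbb E_\pi[1/x]$ have the same sign. Integration by parts has nonnegative boundary terms, so
$$
-1\le\int_{-R}^R(x-\bar x)\pi'(x)\,\mathrm dx=(\kappa_0-1)\big(1-\bar x\,\mathbb E_\pi[1/x]\big)-\alpha^2\operatorname{Var}_\pi(x).
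$$
Hence $\alpha^2\operatorname{Var}_\pi(x)\le\kappa_0$, as Lemma 4 requires.

Take as cells the $K=2^m$ sign patterns of the first $m$ coordinates. We have $\mathbb P(|X_1|\le u)\le(u/R)^{\kappa_0}$ and $\mathbb E|\xi_1|^{\kappa_0}\le\kappa_0^{\kappa_0/2}$. Given any cell, the probability that adding $\xi$ changes some sign is at most
$$
\frac m2\,\mathbb P(|X_1|\le|\xi_1|)\le\frac m2\Big(\frac{\kappa_0m}d\Big)^{\kappa_0/2}\le\frac14.
$$
Lemma 4 gives $n^*>2^{m-2}$. ∎

**Proof of item 2.** Let $b=16\lceil\log d\rceil\le d$. A greedy construction and Hoeffding's inequality give at least $e^{b/8}$ words in $\{\pm1\}^b$ with pairwise Hamming distances at least $b/4$. Keep $2^{b/16}$ of them. Let $X$ consist of $\lfloor d/b\rfloor$ independent uniform words, padded with zeros.

Posteriors factor over blocks, so their covariance is at most $bI$. We may therefore take $\gamma=b$ and $a=1/3$. The cells are those of blockwise nearest-word decoding, and $K=2^{(b/16)\lfloor d/b\rfloor}\ge2^{d/32}$.

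Distinct words are at Euclidean distance at least $\sqrt b$. The decoding error is thus at most $(d/b)\,2^{b/16}e^{-b/8}\le(d/b)e^{-b/16}\le1/4$. Lemma 4 applies. ∎

### C.3 Proof of Corollary 1

The lower bounds are Theorem 4. For the upper bounds, apply Theorem 3 with $t_0=0$, decrease $\epsilon$ by an absolute factor, and use Pinsker's inequality. If $\beta=o(\log d)$, then $\vartheta=d^{-1/2+o(1)}$, so $\vartheta^{1/(\beta+2)}\to0$ and $k=o(d)$. The right side of (10) is then $o(d)$. ∎

### C.4 Proof of Proposition 1

We use two published facts.

- Multiplication on $[-K,K]^2$, $K\ge2$, is approximated within $\delta\in(0,1)$ by a ReLU network of size $O(\log(K/\delta))$ (Yarotsky, 2017, Proposition 3, rescaled).
- A ReLU architecture with $J$ parameters and depth $L$ has pseudodimension $O(JL\log J)$ (Bartlett et al., 2019).

Keep the notation of Appendix B.2. On $[-1,1]^d$, Jensen's inequality gives
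$$
p_t(y)\ge(2\pi h)^{-d/2}e^{-\mathbb E|y-\alpha z|^2/(2h)}\ge e^{-C\sigma^2d/\eta}.
$$
Since $\|f^*\|\le\|m\|\le\sqrt d$, expansion in tensor Legendre polynomials bounds the monomial coefficients of $f^*$ by $C^{d+k}e^{C\sigma^2d/\eta}$.

The centered cube of half-side $\sigma\sqrt{dn}$ has mass at least $1-1/n$. On it, compute each monomial with at most $k$ approximate products. To approximate every coordinate of $f^*$ within $1/n$, it suffices to take $\log(K/\delta)$ polynomial in $k,d,\sigma,1/\eta$ and $\log n$. Clip the outputs to $[-B,B]$ with one more layer. The resulting network $f^\circ$ embeds in a fixed fully connected architecture with at most $M'$ parameters.

Jensen's inequality gives $\|m-[m]\|\le1/n$. Therefore
$$
\|f^\circ-m\|^2\le C\|f^*-m\|^2+CdB^2/n.
$$

A fully connected architecture is invariant under rotations of its input and output, so optimizing with $V$ is equivalent to optimizing with $A$. Inequality (9) holds with $f^\circ$ in place of $f^*$, with the supremum taken over clipped networks, and with an extra $2/n$ for the optimization error. The first bound on $\Gamma$ holds with $(M')^3$ in place of $\binom{d+k}{k}$. The rest of the proofs of Theorems 2 and 3 is unchanged, apart from the constants in (10). ∎

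## D Helper lemmas

**Lemma 5 (Moments).** *If $W\ge0$ and $j\ge1$ is an integer, then $\mathbb EW^j\le(\log\mathbb Ee^W+j)^j$. Under Assumptions 1–3,*
$$
\mathbb E|Z_t|^2\le\sigma^2d,\qquad\mathbb E|Z_t-\mathbb EZ_t|^{2j}\le\big(5\sigma^2(d+j)\big)^j,\qquad\|s_t\|_t^2\le\beta d.
$$

*Proof.* The function $\log^j$ is concave on $[e^{j-1},\infty)$. Hence
$$
\mathbb EW^j\le\log^j\big(\mathbb Ee^W+e^{j-1}\big)\le(\log\mathbb Ee^W+j)^j.
$$
Both $z$ and a standard Gaussian vector satisfy Assumption 2, so both have $L^{2j}$ norm at most $\sigma\sqrt{d+j}$. Minkowski's inequality and $2\alpha+\sqrt h\le\sqrt5$ give the centered moment bound. Jensen's inequality gives $\mathbb E|z|^2\le\sigma^2d$, and hence the second moment bound. Finally, $\|s_t\|_t^2=-\mathbb E\operatorname{div}s_t(Z_t)\le\beta d$. ∎

**Lemma 6 (Bounded regression).** *Let $(Y_i,U_i)_{i\le n}$ be i.i.d. with $n\ge3$, $|U_i|\le B$ and $B\ge1$, and let $m$ be the regression function. Let $\mathcal F$ be a class of functions bounded by $B$, with pseudodimension at most $N\ge1$. Then*
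$$
\mathbb E\sup_{F\in\mathcal F}\Big\{\mathbb E(F-m)^2(Y_1)-\frac2n\sum_i\big[(F(Y_i)-U_i)^2-(m(Y_i)-U_i)^2\big]\Big\}\le\frac{CB^4N\log(nB)}n.
$$
*Clipping does not increase pseudodimension, and a linear space of dimension $N_0$ has pseudodimension at most $N_0+1$.*

*Proof.* By Theorem 11.4 of Györfi et al. (2002), the supremum exceeds $x$ with probability at most $14\,\mathcal N_1(x/(80B))\,e^{-nx/(5136B^4)}$. Here $\mathcal N_1$ is the worst-case empirical $L^1$ covering number. Their Theorem 9.4 gives $\log\mathcal N_1(x/(80B))\le CN\log(nB)$ for $x\ge1/n$. Integrating over $x$ proves the inequality. The statement on clipping follows from the definition of pseudodimension, and the statement on linear spaces follows from their Theorem 9.5. ∎
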